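# Tracking an Evolving Network by Last Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayaram showed that a few noisy edge probes per time step, taken along random walks, suffice to track randomly flipping vertex labels on an expander. We give one short, self-contained proof of both of his main theorems, with the original hypotheses and constants. We charge each wrong label either to the last walk that visited its vertex or to a recent flip. Both charges can be bounded without reference to the algorithm's hypothesis, so a union bound and an induction finish the proof.

## 1 Introduction

It is often easier to tell whether two neighbors in a network belong to the same class than to classify either one. Separating the foreground of an image from its background is a typical case. Globerson, Roughgarden, Sontag and Yildirim [3] studied the recovery of fixed labels from noisy comparisons of this kind. Jayaram [1] let the labels change over time and limited the number of comparisons per step, following the evolving data framework of Anagnostopoulos, Kumar, Mahdian and Upfal [2]. Later work in that framework includes label tracking on trees with a different oracle [4], and an analysis of sorting that separates the algorithm's moves from the evolution [5].

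The results that [1] names as its main theorems, Theorems 17 and 21, bound the errors of its Expander Walk Sampling algorithm under noisy probes. Their proofs follow the number of errors from step to step. Theorem 17 uses the expander Chernoff bound and two reductions to the gambler's ruin problem. Theorem 21 also needs an equilibrium calculation, a supermartingale and Azuma's inequality. We know of no other proof of either theorem.

### 1.1 Results & Techniques

The graph is regular, with $n$ vertices and normalized second eigenvalue $\lambda_2<1$. Each probe is wrong with probability $\alpha$. In every step the algorithm takes $r$ walks of length $k'$, using $k=rk'$ probes. Logarithms are natural. We prove the following, which are Theorems 17 and 21 of [1].

**Theorem (5).** *Fix $c,q>0$. Let $r=1$, $k\ge 2560(c+q)\frac{\log n}{1-\lambda_2}$, $\alpha\le\frac1{60k}$ and $k=o(n/\log n)$. For large $n$, with probability at least $1-6n^{-c}$, the number of errors at every time $t\le n^q$ is at most*
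$$n\left(\sqrt{\frac{20(c+q)\log n}{(1-\lambda_2)k}}+12\alpha k\right)+2(q+c+1)k\log n .$$

**Theorem (6).** *Let $r,c\ge1$ be integers, $k'\ge2560c\frac{\log n}{1-\lambda_2}$ and $\alpha^{-1}>2(k')^2r$. Put $N=\frac{n}{r(1-\alpha k')}$. With probability at least $1-n^{2-c}$, the number of errors at every time $t\le(N/k)^2$ is less than $N(1+\sqrt{8c\log n})$.*

In [1] the second horizon is written $(\mu/k)^2$, where $\mu$ is the expected number of errors and is bounded there by $N$. Our horizon is therefore at least as long. The Appendix checks this comparison independently of [1].

Both theorems are substitutions into one bound, Theorem 4. Its proof rests on a simple observation. Once the routes of the walks are fixed, assigning each vertex to the last walk through it partitions the visited vertices into small cells. The noise is independent of this partition. Hence noisy walks account for at most about $\alpha k'n$ vertices, however long the process has run.

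Several ingredients are borrowed. Charging errors to changes made since the last inspection is standard for evolving data [2], and [1] does so in its noiseless analysis. The two facts about walks in Corollary 2 are forms of the hitting lemma [6] and the expander Chernoff bound [7]. Our proof of them uses the operator comparison of León and Perron [8] and the weighted Cauchy–Schwarz argument of Kachaiev [10], whose criterion goes back to Miasojedow [9]. Our contribution is the last-visit analysis of the noisy algorithm.

## 2 Noisy Probes

### 2.1 The model

The model is that of [1, Section 3]. Let $G$ be a regular graph on a set $V$ of $n\ge2$ vertices. Write $x_t\in\{0,1\}^V$ for the true labels and $h_t$ for the hypothesis at the end of step $t$.

- Initially $h_0=x_0$.
- At the start of each step $t\ge1$, every label flips independently with probability $\frac1{2n}$. This produces $x_t$.
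- In each step, every edge is independently *corrupted* with probability $\alpha$. A probe of $uv$ returns $x_t(u)\oplus x_t(v)$, negated if the edge is corrupted. Repeating a probe within a step gives the same answer.

**Definition 1.** *The error sets just before and just after the update in step $t$ are*
$$A_t=\{v:h_{t-1}(v)\ne x_t(v)\},\qquad B_t=\{v:h_t(v)\neq x_t(v)\}.$$
*The number of errors at time $t$ is $|B_t|$.*

### 2.2 The Expander Walk Sampling Algorithm

In step $t$, start from the hypothesis $h_{t-1}$ and do the following $r$ times.

1. Take a fresh random walk of $k'$ steps from a uniform vertex, and probe its edges. The walk has $m=k'+1$ positions.
2. Of the two labelings of these positions that agree with the answers, choose the one closer to $h_{t-1}$ in Hamming distance. Repeated vertices count with multiplicity, as in [1].
3. Write the chosen labels into the hypothesis.

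A walk is *noisy* if it uses a corrupted edge, and *clean* otherwise. We allow a noisy walk to write anything on its own vertices, so inconsistent answers need no special treatment.

For a clean walk, the two candidates are the truth and its complement. Therefore:

> A clean walk of step $t$ writes the true labels if fewer than half of its positions lie in $A_t$.

Put $K=rm$. At most $K$ vertices are visited in one step.

**Remark 1.** The pseudocode in [1] uses $k'$ positions where its text uses $k'+1$. Everything below holds for either value of $m$.

### 2.3 Primer on Expander Graphs

Let $P$ be the transition matrix of the walk, which is symmetric, and put $g=(1-\lambda_2)/2$. Then $0<g\le1$ and $\lambda_2\le1-g$. Write $\overline f$ for the average of a function $f$ over $V$, and let $\langle f,f'\rangle=\overline{ff'}$. Let $Y_1,\dots,Y_m$ be a walk with a uniform start.

**Lemma 1.** *Let $\varphi:V\to(0,\infty]$ satisfy $\overline{1/\varphi}\le1$. For $0<\delta<1$,*
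$$\Pr\Big[\frac1m\sum_{i=1}^m\varphi(Y_i)\le1-\delta\Big]\le e^{-\delta gm}.$$

*Proof.* Put $w=1/(1-g+g\varphi)$ and $Q(u,v)=\sqrt{w(u)}\,P(u,v)\sqrt{w(v)}$, with the conventions $1/\infty=0$ and $\infty\cdot0=0$. Given $f$, let $y=\sqrt w\,f$. Splitting $y$ into its constant and mean-zero parts gives
$$\langle f,Qf\rangle=\langle y,Py\rangle\le(1-g)\,\overline{y^2}+g\,(\overline y)^2 .$$
By Cauchy–Schwarz, $(\overline y)^2\le\overline{1/\varphi}\cdot\overline{\varphi y^2}\le\overline{\varphi y^2}$. Hence $\langle f,Qf\rangle\le\langle f,f\rangle$. Since $Q$ is symmetric with nonnegative entries, $|\langle f,Qf\rangle|\le\langle|f|,Q|f|\rangle$, and so $\|Q\|\le1$.

Convexity of $1/z$ gives $w\le1-g+g/\varphi$, so
$$\mathbb E\prod_{i=1}^m w(Y_i)=\langle\sqrt w,Q^{m-1}\sqrt w\rangle\le\overline w\le1 .$$
On the event in the lemma, the AM–GM inequality gives $\prod_i w(Y_i)\ge(1-\delta g)^{-m}\ge e^{\delta gm}$. Apply Markov's inequality. ■

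**Corollary 2.**

*(i) A walk misses a given vertex with probability at most $e^{-gm/n}$.*

*(ii) If $|S|\le2n/5$, then a walk has at least half of its positions in $S$ with probability at most $e^{-gm/100}$.*

*Proof.* For (i), take $\varphi=\infty$ at the vertex, $\varphi=1-1/n$ elsewhere, and $\delta=1/n$.

For (ii), take $\varphi=0.9$ on $S$ and $\varphi=1.08$ elsewhere. Then $\overline{1/\varphi}\le\frac{0.4}{0.9}+\frac{0.6}{1.08}=1$. If at least half of the positions lie in $S$, the average of $\varphi$ along the walk is at most $0.99$. ■

### 2.4 Main Analysis

We use the Chernoff bound in the following form.

**Lemma 3.** *If $X$ is a sum of independent variables with values in $[0,b]$, then $\Pr[X>2\,\mathbb EX+bL]\le e^{-L}$ for all $L>0$.*

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$. Apply Markov's inequality. ■

**Definition 2.** *The* owner *of a vertex at time $t$ is the last walk of steps $1,\dots,t$ that wrote to it, if there is one. Let $D_t$ be the set of vertices whose owner at time $t$ is noisy. In particular, $D_0=\emptyset$.*

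**Theorem 4.** *Let $T\ge1$ be an integer, let $L>0$, and put*
$$\tau=\Big\lceil\frac{n(L+\log n)}{gK}\Big\rceil,\qquad M=2\alpha k'n+K\min\{L,T\}+\min\{\tau,T\}+L .$$
*If $M\le2n/5$, then $|B_t|\le M$ for all $t\le T$, except with probability at most $T(3e^{-L}+re^{-gk'/100})$.*

*Proof.* Let $F_t$ be the number of flips in the steps $s\ge1$ with $t-\tau<s\le t$. For each $1\le t\le T$, consider four events.

**(a)** *If $t\ge\tau$, the walks of steps $t-\tau+1,\dots,t$ visit every vertex.*

There are $r\tau$ independent walks in these steps. By Corollary 2(i), the event fails with probability at most $ne^{-gK\tau/n}\le e^{-L}$.

**(b)** $F_t\le\min\{\tau,T\}+L$.

The variable $F_t$ is a sum of independent indicators, with mean at most $\frac12\min\{\tau,T\}$. By Lemma 3, the event fails with probability at most $e^{-L}$.

**(c)** $|D_t|\le2\alpha k'n+K\min\{L,T\}$.

Condition on the routes of all the walks. This fixes the owners and leaves the law of the noise unchanged. Each owner is noisy with probability at most $\alpha k'$, so $\mathbb E|D_t|\le\alpha k'n$.

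Write $|D_t|=X_1+\dots+X_t$, where $X_s$ counts the vertices of $D_t$ whose owner belongs to step $s$. Each $X_s$ lies in $[0,K]$ and depends only on the noise of step $s$, so these variables are independent. By Lemma 3, $|D_t|\le2\alpha k'n+KL$ except with probability $e^{-L}$. The bound $|D_t|\le KT$ always holds.

**(d)** *If $|A_t|\le2n/5$, every walk of step $t$ has fewer than half of its positions in $A_t$.*

The set $A_t$ is determined before these walks are drawn. By Corollary 2(ii), the event fails with probability at most $re^{-gk'/100}$.

By the union bound, it suffices to prove the conclusion when all these events hold. We show by induction on $t$ that every clean walk of steps $1,\dots,t$ writes the true labels. For $t=0$ there is nothing to prove.

Assume the claim for $t$, and let $v\notin D_t$. If $v$ has an owner, let $s$ be the owner's step. Otherwise let $s=0$. In both cases $h_t(v)=h_s(v)=x_s(v)$, and (a) gives $s\ge t-\tau+1$. So $v$ can lie in $B_t$ or $A_{t+1}$ only if it has flipped since step $s$. Therefore
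$$|B_t|\le|D_t|+F_t,\qquad |A_{t+1}|\le|D_t|+F_{t+1}.\tag{1}$$
By (b) and (c), $|B_t|\le M$. If $t<T$, they also give $|A_{t+1}|\le M\le2n/5$. By (d), every clean walk of step $t+1$ then writes the true labels. This completes the induction. ■

### 2.5 The Two Error Bounds

It remains to substitute the parameters.

**Theorem 5.** *Fix $c,q>0$, and put $L=(c+q)\log n$ and $\eta=\frac{L}{(1-\lambda_2)k}$. Suppose that $r=1$, $\eta\le\frac1{2560}$, $\alpha\le\frac1{60k}$ and $k=o(n/\log n)$. For large $n$, with probability at least $1-6n^{-c}$, every $t\le n^q$ satisfies*
$$|B_t|\le n\big(\sqrt{20\eta}+12\alpha k\big)+2(q+c+1)k\log n .$$

*Proof.* Apply Theorem 4 with $T=\lfloor n^q\rfloor$. Take $n$ large enough that $L\ge1$ and $(k+3)L\le n/3$. The hypothesis on $\eta$ gives $k\ge gk\ge1280L$.

If $c+q\ge\frac12$, then $\log n\le2L$, so $\tau\le1+6\eta n\le1+n\sqrt\eta$. Otherwise $T\le\sqrt n\le n/\sqrt{2k}\le n\sqrt\eta$. In both cases,
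$$M\le n(\sqrt\eta+2\alpha k)+(k+3)L\le\Big(\frac1{50}+\frac1{30}+\frac13\Big)n<\frac{2n}5 .$$
The middle expression is at most the asserted bound, since $k+3\le2k$. The failure probability is at most $n^q(3e^{-L}+e^{-12L})\le4n^{-c}$. ■

**Theorem 6.** *Let $r,c\ge1$ be integers, and put $L=c\log n$, $N=\frac n{r(1-\alpha k')}$ and $H=N(1+\sqrt{8L})$. Suppose that $k'\ge\frac{2560L}{1-\lambda_2}$ and $\alpha^{-1}>2(k')^2r$. With probability at least $1-n^{2-c}$, we have $|B_t|<H$ for all $t\le(N/k)^2$.*

*Proof.* Put $T=\lfloor(N/k)^2\rfloor$. The claim is trivial unless $c\ge3$, $T\ge1$ and $H\le n$, so assume these. Then $L\ge1$ and $k\le N\le n$.

Using $k'\ge gk'\ge1280L$, $n/r\le N$ and $k'\le N$, we get
$$2\alpha k'n+\tau+L\le\frac n{rk'}+\frac{2Ln}{grk'}+2L\le\frac N{1280}+\frac N{640}+\frac N{640}=\frac N{256}.\tag{2}$$
The remaining term of $M$ satisfies
$$K\min\{L,T\}\le K\sqrt{LT}\le\Big(1+\frac1{k'}\Big)N\sqrt L\le\frac25N\sqrt{8L}.$$
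Thus $M\le\frac25H\le\frac{2n}5$, and Theorem 4 applies. Since $r\le n$ and $T\le n^2/4$, the failure probability is at most $T(3n^{-c}+n^{1-12c})\le n^{2-c}$. ■

### 2.6 Discussion

The argument never estimates how many errors a single walk repairs. Such an estimate is delicate because a walk can visit the same wrong vertex many times, and the proofs of Lemma 15 and Theorem 16 in [1] count each such visit as a repair. Ownership counts every vertex once, so the issue does not arise.

The proof also gives more than was claimed. For $c+q\ge\frac12$, keeping the estimate $\tau\le1+6\eta n$ improves the bound in Theorem 5 to
$$n\left(\frac{6(c+q)\log n}{(1-\lambda_2)k}+2\alpha k\right)+(k+3)(c+q)\log n .$$
The first term now decays like $1/k$ rather than $1/\sqrt k$.

The noiseless results of [1] concern a different algorithm and are not treated here.

## 3 Appendix

This section is not used in the proofs above. It confirms that the horizon of Theorem 6 covers the horizon $(\mu/k)^2$ of [1] when $\mu$ is the expected number of errors at a time within that horizon. Since $\mu\le n$, only times $t\le(n/k)^2$ matter. We may also assume that $c\ge3$ and $H\le n$, since otherwise the theorem is trivial for every horizon.

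**Lemma 7.** *Under the hypotheses of Theorem 6, with $c\ge3$ and $H\le n$, we have $\mathbb E|B_t|\le N$ for all $t\le(n/k)^2$.*

*Proof.* Put $T=\lfloor(n/k)^2\rfloor$. We may assume $k\le n$. Then $k'\le n/r\le N\le n$, so (2) holds.

Repeat the proof of Theorem 4, replacing (c) by the event $|D_t|\le n/3$. The induction still works, because $n/3+\tau+L\le2n/5$. When all the events hold, (1) gives $|B_t|\le|D_t|+\tau+L$. The events (a), (b) and (d) fail with total probability at most $3Tn^{-3}\le1/n$. With $p=\max_{t\le T}\Pr[|D_t|>n/3]$, it follows from (2) that
$$\mathbb E|B_t|\le\alpha k'n+\tau+L+1+nTp\le\frac N{256}+1+nTp .$$
Since $N\ge k'\ge1280$, it suffices to show that $nTp\le N/10$.

If $KL\le n/4$, the argument for (c) gives $p\le n^{-c}$, and so $nTp\le1$.

Otherwise $n/k<8L$, because $K\le2k$. Given the routes, $|D_t|$ has mean at most $n/(2k)\le n/12$ and variance at most $Kn/(2k)\le n$. Chebyshev's inequality gives $p\le16/n$. Hence
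$$nTp\le16\Big(\frac nk\Big)^2\le16\cdot8L\cdot\frac N{k'}\le\frac N{10}.\qquad■$$
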